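# Asymptotic normality under generalized cross-validation for regression with PDE penalization in 3D domains: A criterion, sharp mesh thresholds, and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial regression with partial differential equation regularization is known to be asymptotically normal on a fixed mesh, when the smoothing parameter is deterministic and $o(n^{-1/2})$. Arnone et al. (2023) asked whether generalized cross-validation (GCV) gives the same limits. We answer this question and allow the mesh to grow.

For independent, identically distributed errors with finite variance, and designs with vanishing leverages, we give an explicit necessary condition for all linear contrasts to have the least-squares Gaussian limit. The condition is also sufficient under a trace inequality. For a finite element signal on a fixed mesh, it holds exactly when the signal does not minimize the penalty.

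We then consider quasi-uniform meshes with $N$ nodes on a Lipschitz polyhedron, with regular designs, finite fourth moments, and covariates equal to a smooth trend plus noise. For finite element signals that stay away from the solutions of the equation, the limits persist when $N=o(n^{3/14})$. This exponent is sharp: for a class of smooth signals confounded with the covariates, GCV shifts the regression coefficients by an amount of exact order $\min(N^{7/3}/n,\,n^{-4/11})$. In the same setting, one refit of the residuals, with the GCV search capped at $1/\log n$, restores root-$n$ normality of the coefficients and of smooth averages of the signal. This holds for every continuous signal when $N\gtrsim n^{3/4}$, including one node per observation.

**KEYWORDS**

asymptotic normality, finite elements, generalized cross-validation, semiparametric regression, twicing

## 1 | INTRODUCTION

This article concerns inference from noisy measurements in a three-dimensional (3D) domain of complicated shape. A typical example is a neuroimaging signal recorded in the gray matter. Spatial regression with partial differential equation regularization (SR-PDE) estimates such a signal by penalized least squares on a tetrahedral mesh. In applications the mesh is often as fine as the data, and the smoothing parameter is selected by generalized cross-validation (GCV; Craven & Wahba, 1979).

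The method was developed for planar domains by Sangalli et al. (2013) and Azzimonti et al. (2015). In that setting, Arnone et al. (2022) bound its bias and variance, while Ferraccioli et al. (2022) and Cavazzutti et al. (2024) develop inferential tools. Arnone et al. (2023) extend the method to 3D domains. Their Theorems 1 and 2 give Gaussian limits for the signal and for the regression coefficients, on a fixed mesh and with deterministic $\lambda=o(n^{-1/2})$. They leave open whether GCV guarantees these limits.

Related questions have been studied for splines. GCV is asymptotically optimal for prediction (Li, 1986), but Rice (1986) showed that prediction-optimal smoothing can bias the coefficients of a partial spline model. Speckman (1988) and Chen and Shiau (1991) proposed modified estimators, and Chen and Shiau (1994) proved normality of their coefficients under GCV for univariate splines. Dupont et al. (2022) treat thin-plate splines with deterministic smoothing parameters. Dæhlen et al. (2026) study the effect of tuning on the limit laws of parametric estimators. These works do not determine when GCV preserves the Gaussian limit of the whole SR-PDE estimator, or how the answer depends on the mesh.

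We prove three results.

- Theorem 1 characterizes the data-driven smoothing parameters that preserve the Gaussian limit of all contrasts, for designs with vanishing leverages. For GCV, under a trace inequality, the characterization reduces to one deterministic ratio tending to zero. This settles the fixed-mesh question and gives exact thresholds on quasi-uniform meshes.
- Theorem 2 finds the size of the shift that GCV induces in the regression coefficients, for smooth signals confounded with the covariates.
- Theorem 3 removes the shift by refitting the residuals once, with a capped GCV parameter. It covers the coefficients and smooth averages of the signal jointly.

The statements on quasi-uniform meshes use Assumptions 1–3 below. They need neither convexity of the domain nor an elliptic regularity estimate.

Section 2 presents the model and the first two theorems. Section 3 studies the correction, and Section 4 discusses the scope of the results. All proofs are in the Supporting Information, which follows the references.

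## 2 | SEMIPARAMETRIC REGRESSION WITH PDE PENALIZATION AND GCV

Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz polyhedron. At deterministic locations $\mathbf p_i\in\bar\Omega$ we observe
$$z_i=\mathbf w_i^\top\beta+f(\mathbf p_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with $\beta\in\mathbb R^q$ and $q$ fixed. The errors are independent and identically distributed (iid), with a fixed law of mean zero and variance $\sigma^2\in(0,\infty)$. The design, the mesh and the signal $f$ may depend on $n$.

We write $|\cdot|$ for the Euclidean norm, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Functions are identified with their vectors of values at the locations. We set $\langle x,y\rangle_n=x^\top y/n$, with norm $\|\cdot\|_n$.

The regularizing equation is $Lf=u$, where $u\in L^2(\Omega)$ and $Lf=-\operatorname{div}(K\nabla f)+\mathbf b\cdot\nabla f+\kappa f$ has bounded measurable coefficients. The boundary conditions are homogeneous: Dirichlet on a union of polygons $\Gamma_D$, Robin with constant $\chi>0$ on $\Gamma_R$, and Neumann elsewhere. Put $U=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ and
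$$B(v,w)=\int_\Omega\{K\nabla v\cdot\nabla w+(\mathbf b\cdot\nabla v)w+\kappa vw\}+\chi\int_{\Gamma_R}vw .$$
Let $V$ consist of the $v\in U\cap H^2(\Omega)$ such that $B(v,\cdot)=(Lv,\cdot)$ on $U$, with $Lv\in L^2(\Omega)$. These are the $H^2$ functions in the domain of $L$. We set $\|v\|_V=\|v\|_{H^2}+\|Lv\|$.

### 2.1 | Finite element estimator

Let $V_h\subset U$ be the space of linear finite elements on a tetrahedral mesh of size $h$, with nodal basis $\psi_1,\dots,\psi_N$. Let $\Pi_h$ be the $L^2$ projection onto $V_h$, and define $L_h:V_h\to V_h$ by $(L_hv,w)=B(v,w)$. The SR-PDE estimator $(\hat\beta,\hat f)$ minimizes
$$\|\mathbf z-W\beta-v\|_n^2+\lambda\|L_hv-\Pi_hu\|^2\tag{2}$$
over $\mathbb R^q\times V_h$, where $W$ has rows $\mathbf w_i^\top$.

We use the matrices of Arnone et al. (2023). Thus $\Psi_{ik}=\psi_k(\mathbf p_i)$, $(R_0)_{kl}=(\psi_l,\psi_k)$, $(R_1)_{kl}=B(\psi_l,\psi_k)$, $\mathbf u_k=(u,\psi_k)$, and
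$$P=R_1^\top R_0^{-1}R_1,\qquad \mathbf r=R_1^\top R_0^{-1}\mathbf u,\qquad Q=I-W(W^\top W)^{-1}W^\top,\qquad A_n=(\Psi^\top Q\Psi/n)^{-1}.$$
The matrix $A_n$ is used only when $X=[W,\Psi]$ has full column rank.

Let $H_\lambda$ be the hat matrix of (2) for $u=0$, and let $S_\lambda$ be the corresponding hat matrix without covariates. With $\hat{\mathbf z}$ the fitted values,
$$\mathrm{GCV}(\lambda)=\frac{\|\mathbf z-\hat{\mathbf z}\|_n^2}{(1-\operatorname{tr}H_\lambda/n)^2}.$$
Throughout Section 2, $\hat\lambda$ is any measurable global minimizer over $(0,\infty]$, with values at $\infty$ defined by limits. Under the hypotheses of each result, it exists with probability tending to one.

### 2.2 | Asymptotic properties for general meshes

Here $W$ is deterministic. Let $\hat\vartheta=(\hat\beta,\hat{\mathbf f})$ be the estimated coefficients, and let $\vartheta^*=(\beta^*,\mathbf f^*)=(X^\top X)^{-1}X^\top(W\beta+f)$. If $f\in V_h$, then $\vartheta^*$ is the true parameter $(\beta,\mathbf f)$. Put $d_n=\min_{v\in V_h}\|f-v\|_n$. With $\Phi$ the standard normal distribution function, we study the property
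$$\sup_{\mathbf c\ne0}\ \sup_{x\in\mathbb R}\left|\Pr\left\{\frac{\mathbf c^\top(\hat\vartheta-\vartheta^*)}{\sigma\{\mathbf c^\top(X^\top X)^{-1}\mathbf c\}^{1/2}}\le x\ \Big|\ W\right\}-\Phi(x)\right|\longrightarrow0.\tag{AN}$$
The diagonal blocks of $\sigma^2(X^\top X/n)^{-1}$ give the covariance matrices in Theorems 1 and 2 of Arnone et al. (2023). Hence (AN) contains both of their Gaussian limits, and it remains meaningful when $N\to\infty$.

Let $\mu^*$ be the largest eigenvalue of $A_nP$, and set
$$t_n=\operatorname{tr}(A_nP),\qquad \omega_n^2=(P\mathbf f^*-\mathbf r)^\top A_n(P\mathbf f^*-\mathbf r),\qquad \delta_n=\frac{t_n}{\sqrt n\,\omega_n},$$
with $\delta_n=\infty$ if $\omega_n=0$.

**Theorem 1.** *Suppose that $X$ has full column rank, the largest diagonal entry of $X(X^\top X)^{-1}X^\top$ tends to zero, $P\ne0$, and $d_n$ is bounded.*

*(a) For any data-dependent $\lambda\in[0,\infty]$, property (AN) holds if and only if $\lambda(\mu^*+\sqrt n\,\omega_n)\to0$ in probability.*

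*(b) If (AN) holds for $\hat\lambda$, then $\delta_n\to0$. Conversely, if $\delta_n\to0$ and*
$$\sqrt N\,\mu^*=O(t_n),\tag{3}$$
*then (AN) holds for $\hat\lambda$. If in addition $d_n\to0$, then $\hat\lambda=\{1+o_P(1)\}\,\sigma^2t_n/(n\omega_n^2)$.*

Since $\mu^*\le t_n$, condition (3) is automatic on a fixed mesh. This gives the answer to the question of Arnone et al. (2023).

**Corollary 1.** *Fix a mesh with $P\ne0$, a signal $f\in V_h$, and a sequence $(\mathbf p_i,\mathbf w_i)_{i\ge1}$ such that $A_n$ and $W^\top W/n$ have nonsingular limits. Write $A=\lim A_n$. If $P\mathbf f\ne\mathbf r$, then (AN) holds for $\hat\lambda$, and*
$$n\hat\lambda\ \xrightarrow{P}\ \frac{\sigma^2\operatorname{tr}(AP)}{(P\mathbf f-\mathbf r)^\top A(P\mathbf f-\mathbf r)}.$$
*If $P\mathbf f=\mathbf r$, that is, if $f$ minimizes the penalty, then $\sqrt n(\hat{\mathbf f}-\mathbf f)$ does not converge in law to $\mathcal N(0,\sigma^2A)$.*

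Section B of the Supporting Information proves both statements.

### 2.3 | Asymptotic properties under mesh refinement

The symbols $\lesssim$ and $\asymp$ denote bounds with constants independent of $n$, $h$ and $\lambda$.

**Assumption 1.** One of two cases holds. In the first, $B$ is coercive on $U$, and we set $Z=\{0\}$. In the second, the conditions are purely Neumann, $\mathbf b=0$, $\kappa=0$, $K$ is uniformly positive definite and $\int_\Omega u=0$; then $Z$ denotes the constant functions.

**Assumption 2.** The meshes are shape-regular and quasi-uniform, they resolve $\Gamma_D$, and $h\to0$, so that $N\asymp h^{-3}$. Each tetrahedron contains $O(nh^3)$ locations, and $\|v\|_n\asymp\|v\|$ on $V_h$. Either $N=n$ or $\limsup N/n<1$.

**Assumption 3.** The covariates are $\mathbf w_i=g(\mathbf p_i)+\eta_i$, where $g\in V^q$ is fixed. The $\eta_i$ are iid with a fixed centered law, are independent of the errors, and have nonsingular covariance $\Sigma_\eta$. Both $\eta_i$ and $\epsilon_i$ have finite fourth moments, and $\|f\|_n$ is bounded.

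Assumption 2 allows one observation at each free node. The covariate model is that of Rice (1986) and Speckman (1988). As $W$ is now random, convergence in (AN) is understood in probability. Let $f_0\in V_h$ solve $L_hf_0=\Pi_hu$, with mean zero in the second case of Assumption 1.

**Corollary 2.** *Let Assumptions 1–3 hold with $N=o(n)$, and use $\hat\lambda$.*

*(a) If $d_n\to0$, $\liminf_n\min_{v\in Z}\|f-f_0-v\|_n>0$ and $N=o(n^{3/14})$, then (AN) holds.*

*(b) Let $L=-\Delta$, with purely Neumann or purely Dirichlet conditions. Let $f\in V_h$ satisfy $L_hf=\Pi_h(u+m)$, for a fixed nonzero $m\in C^2(\bar\Omega)$ that has mean zero in the Neumann case. Then (AN) holds if and only if*

- *$N=o(n^{3/14})$, when $m$ satisfies the boundary condition;*
- *$N=o(n^{3/13})$, when $m$ violates the Neumann condition;*
- *$N=o(n^{3/11})$, when $m$ violates the Dirichlet condition.*

The first threshold also governs the regression coefficients taken alone. For $f^\circ\in V$, let $f_h^\circ\in V_h$ be its Galerkin approximation. It is defined by $L_hf_h^\circ=\Pi_hLf^\circ$, and has the same mean as $f^\circ$ in the second case of Assumption 1.

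**Theorem 2.** *Let Assumptions 1–3 hold. Fix $f^\circ\in V$, put $m=Lf^\circ-u$, and suppose that $\gamma=\int_\Omega m\,Lg\in\mathbb R^q$ is nonzero. Consider either of the following cases.*

*(i) $f=f_h^\circ$, $m\in U\cap H^2(\Omega)$, and $|B(v,m)|\lesssim\|v\|$ for $v\in U$.*

*(ii) $f=f^\circ$, $m\in U$, and $N\asymp n$.*

*Then the GCV estimator satisfies*
$$\hat\beta-\beta=\Sigma_\eta^{-1}\Big(\frac1n\sum_{i=1}^n\eta_i\epsilon_i+\hat\lambda\gamma\Big)+o_P(n^{-1/2}+\hat\lambda).\tag{4}$$
*In case (i), both $\hat\lambda/\ell_n$ and $\ell_n/\hat\lambda$ are $O_P(1)$, where*
$$\ell_n=\min(N^{7/3}/n,\ n^{-4/11}),$$
*and $\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathcal N_q(0,\sigma^2\Sigma_\eta^{-1})$ if and only if $N=o(n^{3/14})$. In case (ii), $1/\hat\lambda=O_P(n^{4/9})$, and $\sqrt n\,|\hat\beta-\beta|\to\infty$ in probability.*

Case (i) occurs, for example, when $L=-\Delta$, $u=0$, $q=1$ and $g=f^\circ\in C_c^\infty(\Omega)\setminus\{0\}$. Under Neumann conditions $U=H^1(\Omega)$, so case (ii) places no boundary condition on $m$. The proofs are in Section D of the Supporting Information.

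## 3 | CORRECTION BY REFITTING THE RESIDUALS

Now let $\hat\lambda$ minimize GCV over $(0,1/\log n]$. Compute $(\hat\beta,\hat f)$. Then solve (2) once more, with the residuals as data, with $u=0$, and with the same $\hat\lambda$. Denote the sum of the two solutions by $(\tilde\beta,\tilde f)$, and put $\tilde\rho=\mathbf z-W\tilde\beta-\tilde f$. The two fits share the same system matrix.

This operation is the twicing of Tukey (1977). Newey et al. (2004) showed that it reduces the bias of semiparametric kernel estimators. Combining a good nonparametric rate with root-$n$ estimation of averages is the plug-in property of Bickel and Ritov (2003). Our argument rests on the following inequality, which comes from the first-order condition of GCV and does not involve the signal.

**Proposition 1.** *Consider any data and any mesh for which (2) has a unique solution and GCV is defined. If $\hat\lambda\in(0,\infty)$ minimizes GCV over an interval $(0,\bar\lambda]$, then*
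$$\sqrt n\,|\langle v,\tilde\rho\rangle_n|\le\{\mathrm{GCV}(\hat\lambda)\,\hat\lambda\operatorname{tr}H_{\hat\lambda}\}^{1/2}\,\|L_hv\|\qquad\text{for all }v\in V_h.$$

Under Assumptions 1 and 2, $\lambda\operatorname{tr}H_\lambda\lesssim\lambda^{1/4}$ for $\lambda\le1$, so the factor in braces is small. Define
$$k(\lambda)=\min\{N,\max(1,\lambda^{-3/4})\},\qquad r_n^2=\inf_{0<\lambda\le1/\log n}\Big\{\|(I-S_\lambda)(f-f_0)\|_n^2+\frac{k(\lambda)}n\Big\}.$$
Up to constants, $r_n^2$ is then the smallest mean squared error of the covariate-free smoother over this range of $\lambda$. Also put $D_\lambda=W^\top(I-S_\lambda)W/n$.

**Theorem 3.** *(a) For the mesh and design of Corollary 1, $(\tilde\beta,\tilde f)$ satisfies (AN) for every sequence of signals in $V_h$.*

*(b) Let Assumptions 1–3 hold, with $r_n\to0$ and $\sqrt n\,h^2d_n\to0$. Then $\|\tilde f-f\|_n=O_P(r_n)$,*
$$\sqrt n(\tilde\beta-\beta)=\Sigma_\eta^{-1}\frac1{\sqrt n}\sum_{i=1}^n\eta_i\epsilon_i+o_P(1)\ \xrightarrow{d}\ \mathcal N_q(0,\sigma^2\Sigma_\eta^{-1}),\tag{5}$$
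*and*
$$\sup_{\|\varphi\|_V\le1}\Big|\sqrt n\langle\varphi,\tilde f-f\rangle_n-\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(\mathbf p_i)-\langle g,\varphi\rangle_n^\top\Sigma_\eta^{-1}\eta_i\}\epsilon_i\Big|\xrightarrow{P}0.\tag{6}$$
*Moreover, $\mathrm{GCV}(\hat\lambda)\to\sigma^2$ and $D_{\hat\lambda}\to\Sigma_\eta$ in probability.*

*(c) Under Assumptions 1–3, the two conditions in (b) hold in each of the following cases:*

- *$f\in V_h$ and $N=o(n)$;*
- *$f$ is a fixed element of $V$ and $N/n^{3/8}\to\infty$;*
- *$f$ is a fixed continuous function on $\bar\Omega$ and $N\gtrsim n^{3/4}$.*

Wald regions for $\beta$ with covariance $\mathrm{GCV}(\hat\lambda)D_{\hat\lambda}^{-1}/n$ are therefore asymptotically valid under (b). If the empirical law of the locations converges weakly to $\pi$, then (6) and Lyapunov's theorem give
$$\sqrt n\langle\varphi,\tilde f-f\rangle_n\xrightarrow{d}\mathcal N\Big(0,\ \sigma^2\Big\{\int\varphi^2d\pi+\Big(\int\varphi g\,d\pi\Big)^{\!\top}\Sigma_\eta^{-1}\int\varphi g\,d\pi\Big\}\Big).$$
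This holds jointly with (5) for finitely many $\varphi\in V$. It gives a counterpart of Theorem 1 of Arnone et al. (2023) even when $N=n$ and $q\ge1$, where $A_n$ does not exist. The proofs are in Sections A and E of the Supporting Information.

## 4 | DISCUSSION

On a fixed mesh, GCV selects a parameter of order $1/n$ whenever the finite element signal does not minimize the penalty. Refining the mesh can raise this parameter to the classical saturation order $n^{-4/11}$ of second-order smoothing in three dimensions (see Wahba, 1990). Theorem 2 shows that it can exceed $n^{-1/2}$ while the mesh is still much coarser than the data. Fixed-mesh theory alone therefore does not justify Wald inference on fine meshes.

Some restrictions remain. On strongly graded meshes that violate (3), we prove only necessity in Theorem 1(b). When $f\notin V_h$, property (AN) is centered at the least-squares projection. The covariate trend in Assumption 3 must satisfy the boundary conditions. Finally, Theorem 3(b) concerns smooth averages of the signal and makes no claim about point values.

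## SUPPORTING INFORMATION

The letters $c,C$ denote positive constants. "With high probability" means with probability tending to one.

### A | Spectral representation and proof of Proposition 1

Let $f_0$ minimize the penalty, so that $P\mathbf f_0=\mathbf r$. Subtracting $W\beta+f_0$ from the data and setting $u=0$ changes neither GCV nor the estimation errors. We therefore take $\beta=0$ and work with
$$y=F+\epsilon,\qquad F=f-f_0 .$$

Diagonalize $X^\top X$ and $n\operatorname{diag}(0,P)$ simultaneously, as in Demmler and Reinsch (1975). This gives an orthonormal basis $e_1,\dots,e_n$ of $\mathbb R^n$ and values $0\le\mu_1\le\dots\le\mu_n\le\infty$ such that $H_\lambda e_j=s_je_j$, where
$$s_j=(1+\lambda\mu_j)^{-1},\qquad a_j=1-s_j,\qquad \bar a=n^{-1}\sum_ja_j .$$
The $e_j$ with $\mu_j<\infty$ span the range of $X$. Write $y_j,\theta_j,\xi_j$ for the coordinates of $y,F,\epsilon$. The diagonalization also shows that the coordinates of any $v\in V_h$ satisfy
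$$\sum_{\mu_j<\infty}\mu_jv_j^2\le n\|L_hv\|^2,\qquad v_j=0\ \text{ if }\mu_j=\infty.\tag{A.1}$$

We have $n\,\mathrm{GCV}(\lambda)=\bar a^{-2}\sum_ja_j^2y_j^2$ and $\lambda\,da_j/d\lambda=a_js_j$. At a finite minimizer over $(0,\bar\lambda]$, the derivative of GCV is nonpositive. Hence
$$\sum_ja_j^2s_jy_j^2\le\hat\sigma^2\sum_ja_js_j,\qquad \hat\sigma^2=\frac{\sum_ja_j^2y_j^2}{\sum_ja_j}=\bar a\,\mathrm{GCV}(\hat\lambda),\tag{A.2}$$
with equality if $\hat\lambda<\bar\lambda$.

*Proof of Proposition 1.* We have $\tilde\rho=(I-H_{\hat\lambda})^2y$, and $a_j^2/s_j\le\hat\lambda\mu_j$ for finite $\mu_j$. By Cauchy–Schwarz, (A.1) and (A.2),
$$(v^\top\tilde\rho)^2\le\Big(\sum_ja_j^2s_jy_j^2\Big)\Big(\sum_{\mu_j<\infty}\frac{a_j^2}{s_j}v_j^2\Big)\le\hat\sigma^2\operatorname{tr}(H_{\hat\lambda})\;n\hat\lambda\|L_hv\|^2 .$$
Since $\hat\sigma^2\le\mathrm{GCV}(\hat\lambda)$, the claim follows. ∎

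### B | Proofs of Theorem 1 and Corollary 1

We use the following fact.

**(F)** If $Y_n\ge Y_n'$ with high probability, and both converge in law to the same limit, then $Y_n-Y_n'\to0$ in probability.

Indeed, $\arctan Y_n-\arctan Y_n'$ is bounded, is nonnegative with high probability, and has mean tending to zero. It therefore tends to zero in probability, and tightness gives (F).

Put $p=q+N$. The leverage condition implies $p=o(n)$. In this section sums run over $j\le p$ unless stated otherwise. The lower right block of $(X^\top X/n)^{-1}$ is $A_n$, so
$$\mu_p=\mu^*,\qquad\sum\mu_j=t_n,\qquad\sum\mu_j^2\theta_j^2=n\omega_n^2 .$$
Property (AN) says that, for every deterministic sequence of unit vectors $(c_j)_{j\le p}$,
$$\sum c_j\xi_j-\sum c_ja_jy_j\xrightarrow{d}\mathcal N(0,\sigma^2).\tag{B.1}$$
The squared entries of $\sum c_je_j$ are bounded by the leverages. Lindeberg's theorem thus gives $\sum c_j\xi_j\xrightarrow{d}\mathcal N(0,\sigma^2)$.

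*Part (a), sufficiency.* When $\lambda\mu^*\le1/2$, expanding $a_j$ in a geometric series gives
$$\Big|\sum c_ja_j\xi_j\Big|\le\lambda\mu^*\sum_{l\ge1}2^{1-l}\Big|\sum_jc_j(\mu_j/\mu^*)^l\xi_j\Big|.\tag{B.2}$$
The series on the right does not involve $\lambda$ and has expectation at most $2\sigma$. Also, $|\sum c_ja_j\theta_j|\le\lambda\sqrt n\,\omega_n$. These bounds give (B.1).

*Part (a), necessity.* Assume (B.1), and pass to a subsequence along which $\theta_p$ converges in $[-\infty,\infty]$.

If the limit is finite, apply (F) to $|y_p|\ge|s_py_p|$. If it is $+\infty$, apply (F) to $\xi_p\ge\xi_p-a_py_p$; the case $-\infty$ is symmetric. In each case $a_p|y_p|\to0$ in probability, while $1/|y_p|=O_P(1)$. Hence $a_p\to0$, that is, $\lambda\mu^*\to0$ in probability.

For the indices $n$ with $\omega_n>0$, take $c_j=\mu_j\theta_j/(\sqrt n\,\omega_n)$. Then
$$\sum c_ja_j\theta_j\ge\frac{\lambda\sqrt n\,\omega_n}{1+\lambda\mu^*}\ge0 .$$
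By (B.1), (B.2) and (F), the left side tends to zero in probability. This proves (a).

The necessity argument used only coordinates with $\mu_j>0$. The corresponding $e_j$ are orthogonal to the columns of $W$, so these coordinates are contrasts of $\mathbf f$ alone. Consequently, (AN) for the contrasts of $\mathbf f$ already implies (AN).

*Part (b).* Put
$$\nu=n-p,\qquad\sigma_0^2=\nu^{-1}\sum_{j>p}y_j^2,\qquad T=\sum a_j\le\min(N,\lambda t_n),\qquad Y^2=\sum\mu_j^2y_j^2 .$$
We have $\|\epsilon\|_n^2\to\sigma^2$ in probability, $\mathbb E\sum\xi_j^2=p\sigma^2$, and $\sum_{j>p}\theta_j^2\le nd_n^2$. It follows that $\sigma_0^2=\sigma^2+n^{-1}\sum_{j>p}\theta_j^2+o_P(1)$. In particular, $\sigma_0^2$ is bounded above and away from zero with high probability. Now
$$\mathrm{GCV}(\lambda)=n\,\frac{\nu\sigma_0^2+\sum a_j^2y_j^2}{(\nu+T)^2}$$
is continuous on $[0,\infty]$ and has negative derivative at $0$ when $\sigma_0>0$. Thus $\hat\lambda$ exists. For large $n$, the inequality $\mathrm{GCV}(\hat\lambda)\le\mathrm{GCV}(0)$ gives
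$$\sum a_j^2y_j^2\le\sigma_0^2T(2+T/\nu)\le3\sigma_0^2T.\tag{B.3}$$
Hence $\hat\sigma^2/\sigma_0^2\to1$. Equality in (A.2) now shows that
$$\hat\lambda\mu^*\xrightarrow{P}0\quad\Longrightarrow\quad\hat\lambda=\{1+o_P(1)\}\,\sigma_0^2t_n/Y^2.\tag{B.4}$$
By the triangle inequality,
$$|Y-\sqrt n\,\omega_n|^2\le\sum\mu_j^2\xi_j^2=O_P(\mu^*t_n).\tag{B.5}$$

Suppose that (AN) holds. By (a) and (B.4), $\mu^*t_n/Y^2\to0$ in probability. Then (B.5) gives $\sqrt n\,\omega_n/Y\to1$. Therefore $\hat\lambda\sqrt n\,\omega_n=\{1+o_P(1)\}\sigma_0^2\delta_n$, and (a) forces $\delta_n\to0$.

Conversely, suppose that $\delta_n\to0$ and (3) holds. Since $\mu^*\le t_n$, (B.5) gives $Y/(\sqrt n\,\omega_n)\to1$. On the event $\hat\lambda\mu^*\ge1$ we have $a_j\ge\mu_j/(2\mu^*)$, so (B.3) implies
$$Y^2\le12\sigma_0^2N(\mu^*)^2=O_P(t_n^2)=o_P(n\omega_n^2).$$
This event therefore has vanishing probability. On its complement $a_j\ge\hat\lambda\mu_j/2$, and (B.3) gives $\hat\lambda\le12\sigma_0^2t_n/Y^2$. Hence $\hat\lambda\sqrt n\,\omega_n=O_P(\delta_n)$ and $\hat\lambda\mu^*=O_P(\delta_n^2)$. Part (a) and (B.4) complete the proof. ∎

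*Proof of Corollary 1.* For coefficient vectors $\alpha$ and $\mathbf v$, the quantity $\|W\alpha+\Psi\mathbf v\|_n$ is at least $\|Q\Psi\mathbf v\|_n\ge c|\mathbf v|$. It is also at least $c|\alpha|-C|\mathbf v|$. So the eigenvalues of $X^\top X/n$ are bounded away from zero.

The rows of $\Psi$ are bounded, and convergence of $W^\top W/n$ implies $\max_{i\le n}|\mathbf w_i|^2=o(n)$. The leverages therefore vanish, and Theorem 1 applies. If $P\mathbf f\ne\mathbf r$, then $\delta_n\asymp n^{-1/2}$. Otherwise $\delta_n=\infty$, and (AN) fails for the contrasts of $\mathbf f$, by the remark after part (a). ∎

### C | Auxiliary results

Assumptions 1–3 are in force. Let $I_h$ be the nodal interpolant and $J_h:U\to V_h$ the Scott–Zhang interpolant. We use the following standard estimates (Brenner & Scott, 2008; Scott & Zhang, 1990).

- For $v\in V_h$, $\|v\|_{H^1}\lesssim h^{-1}\|v\|$, $\|v\|_{L^2(\partial\Omega)}\lesssim h^{-1/2}\|v\|$ and $\|v\|_\infty\lesssim h^{-3/2}\|v\|$. Consequently, $\|L_hv\|\lesssim h^{-1}\|v\|_{H^1}$.
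- For $v\in U$, $h^{-1}\|v-J_hv\|+\|J_hv\|_{H^1}\lesssim\|v\|_{H^1}$.
- For $v\in U\cap H^2$, $\|v-I_hv\|+h\|v-I_hv\|_{H^1}\lesssim h^2\|v\|_{H^2}$. On each tetrahedron $\tau$, $\sup_\tau|v-I_hv|\lesssim h^{1/2}\|v\|_{H^2(\tau)}$.

Sum the last estimate over the locations, and use $(L_hI_hv,w)=(Lv,w)+B(I_hv-v,w)$. For $v\in V$ this gives
$$\|v-I_hv\|_n\lesssim h^2\|v\|_V,\qquad\|L_hI_hv\|\lesssim\|v\|_V.\tag{C.1}$$
We regard $S_\lambda x$ as an element of $V_h$. By its definition,
$$\|(I-S_\lambda)x\|_n^2+\lambda\|L_hS_\lambda x\|^2\le\|x-v\|_n^2+\lambda\|L_hv\|^2\qquad(v\in V_h).\tag{C.2}$$
Assumption 1 gives $\|f_0\|_{H^1}\lesssim\|u\|$, so $\|F\|_n$ is bounded.

**Lemma 1.** *Let $\mu_j^0$ be the values $\mu_j$ for the model without covariates. Then $\mu_j^0=0$ for $j\le\dim Z$, and $\mu_j^0\asymp j^{4/3}$ for $\dim Z<j\le N$.*

*Proof.* These are the min–max values of $\|L_hv\|^2/\|v\|_n^2$ on $V_h$. Up to constants, we may replace $\|v\|_n$ by $\|v\|$.

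For the lower bound, use $c\|\nabla v\|^2\le B(v,v)\le\|L_hv\|\|v\|$. By Weyl's law, the $j$th Neumann eigenvalue of $-\Delta$ on $\Omega$ is at least $c(j-1)^{2/3}$. This handles $j\ge2$, and coercivity handles $j=1$ when $Z=\{0\}$.

For the upper bound, take $\phi\in V_h$ and $t\ge2$. Put $v=t(L_h+t)^{-1}\phi$ and $w=v-\phi$. Then $B(w,w)+t\|w\|^2=-B(\phi,w)$. Since $B(w,w)+\|w\|^2\ge c\|w\|_{H^1}^2$, we obtain
$$\|v-\phi\|\lesssim t^{-1/2}\|\phi\|_{H^1},\qquad\|L_hv\|=t\|v-\phi\|.\tag{C.3}$$

There is a $j$-dimensional subspace of $V_h$ on which $\|\phi\|_{H^1}\lesssim j^{1/3}\|\phi\|$. For $j\le cN$, take the span of the interpolants of $j$ separated bumps of width $\asymp j^{-1/3}$, placed in a fixed cube in $\Omega$. For $j>cN$, any subspace works by the inverse inequality.

Choose $t=Cj^{2/3}$ with $C$ large. On this subspace $\|w\|\le\|\phi\|/2\le\|v\|$. So $\phi\mapsto v$ is injective and $\|L_hv\|\le t\|v\|$, which proves the upper bound. ∎

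The next lemma uses the ordered-process idea of Kneip (1994) and Cao and Golubev (2006). Call $x(\lambda)\in\mathbb R^n$ *ordered* if, in some orthonormal basis, its coordinates are $c_j\phi_j(\lambda)$, where the $\phi_j\ge0$ are continuous and either all nondecreasing or all nonincreasing.

**Lemma 2.** *The following bounds hold uniformly over deterministic orthonormal bases, vectors $\theta$ and ordered curves $x$. They also hold with a component of $(\eta_i)_{i\le n}$ in place of $\epsilon$.*

*(i) With $M_l=\sum_{j\le l}(\xi_j^2-\sigma^2)$, we have $\max_l|M_l|/l^{2/3}=O_P(1)$. Also, $\max_l|\sum_{j\le l}\theta_j\xi_j|=O_P(|\theta|\log n)$.*

*(ii) We have $\mathbb E\sup\{(x(\lambda)^\top\epsilon)^4:|x(\lambda)|\le\varrho\}\le C\varrho^4$. Consequently,*
$$\sup_\lambda\frac{|x(\lambda)^\top\epsilon|}{(1+|x(\lambda)|^2)^{2/3}}=O_P(1).$$
*Moreover, for any random $\lambda$, $|x(\lambda)|=o_P(\sqrt n)$ implies $x(\lambda)^\top\epsilon=o_P(\sqrt n)$.*

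*Proof.* (i) An orthogonal projection $\Pi$ of rank $d$ satisfies
$$\operatorname{Var}(\epsilon^\top\Pi\epsilon)=(\mathbb E\epsilon_1^4-3\sigma^4)\sum_i\Pi_{ii}^2+2\sigma^4d\le Cd .$$
Splitting partial sums into dyadic blocks, as in the Rademacher–Menshov inequality, gives $\mathbb E\max_{l\le2^r}M_l^2\le C(r+1)^22^r$. Multiply by $2^{-4r/3}$ and sum over $r$. The same splitting applies to the uncorrelated variables $\theta_j\xi_j$.

(ii) For an ordered curve, $|x(\lambda)-x(\lambda')|^2\le\big||x(\lambda)|^2-|x(\lambda')|^2\big|$. Parametrize the curve by $t=|x|^2$. Since $\mathbb E(x^\top\epsilon)^4\le C|x|^4$, the increments have fourth moments at most $C|t-t'|^2$. Kolmogorov's chaining bound on a subinterval of $[0,\varrho^2]$ gives the moment inequality. The two consequences follow by summing over dyadic values of $\varrho$ and by Markov's inequality. ∎

Part (i) and summation by parts give $\sum_js_j\xi_j^2\le O_P(1)\sum_js_j$, simultaneously for all nonincreasing sequences $s_j\ge0$. Lemma 1 gives $\operatorname{tr}S_\lambda\lesssim k(\lambda)$. Write $g$ and $\eta$ for the $n\times q$ matrices with $W=g+\eta$. Together with (C.1) and (C.2), these facts show that, uniformly in $\lambda\le1$,
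$$\epsilon^\top S_\lambda\epsilon+\operatorname{tr}(\eta^\top S_\lambda\eta)\le O_P(1)\,k(\lambda),\qquad\|(I-S_\lambda)g\|_n\lesssim h^2+\lambda^{1/2}\asymp k(\lambda)^{-2/3}.\tag{C.4}$$
Hence, for any random $\lambda$ with $\lambda\to0$ and $k(\lambda)/n\to0$ in probability,
$$D_\lambda\xrightarrow{P}\Sigma_\eta,\qquad\eta^\top(I-S_\lambda)W/n\xrightarrow{P}\Sigma_\eta.\tag{C.5}$$

We also need a separation bound. If $\mathcal E\subset\mathbb R^n$ is a deterministic subspace of dimension $o(n)$, then with high probability
$$\|x+W\alpha\|_n\ge c(\|x\|_n+|\alpha|)\qquad\text{for all }x\in\mathcal E,\ \alpha\in\mathbb R^q.\tag{C.6}$$
To see this, enlarge $\mathcal E$ to contain the columns of $g$. The projection of $\eta$ onto $\mathcal E$ has expected squared norm $o(n)$, so the left side is at least $c|\alpha|$. It is also at least $\|x\|_n-C|\alpha|$, and (C.6) follows.

The matrix $D_\lambda$ increases with $\lambda$, and its kernel does not depend on $\lambda>0$. By (C.5), it is invertible with high probability. Eliminating $\beta$ from (2) then gives
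$$I-H_\lambda=(I-S_\lambda)-(I-S_\lambda)W(nD_\lambda)^{-1}W^\top(I-S_\lambda).\tag{C.7}$$
Thus $H_\lambda-S_\lambda$ is positive semidefinite, of rank at most $q$. Exactly $q+\dim Z$ of the $\mu_j$ vanish. Eigenvalue interlacing and Lemma 1 yield
$$\mu_j\gtrsim j^{4/3}\ \text{ if }\mu_j>0,\qquad\mu_j\lesssim j^{4/3}\ \text{ if }j\le N,\qquad\mu_j=\infty\ \text{ if }j>N+q.\tag{C.8}$$
In particular, $\sum_js_j\lesssim k(\lambda)$ and $\sum_js_j^2\ge ck(\lambda)-1$.

**Lemma 3.** *Let $\bar\lambda$ be $1/\log n$ or $\infty$, and define both $\hat\lambda$ and $r_n$ over $(0,\bar\lambda]$. If $r_n\to0$, then $\hat\lambda$ exists with high probability, $\mathrm{GCV}(\hat\lambda)\xrightarrow{P}\sigma^2$, and*
$$\|(I-H_{\hat\lambda})F\|_n^2+k(\hat\lambda)/n=O_P(r_n^2).$$

*Proof.* Condition on $W$. Put $k=k(\lambda)$, $R(\lambda)=\sum_ja_j^2\theta_j^2+k$, and $w_j=a_j^2/\bar a^2$. Let $G=\sum_j(w_j-1)=\sum_j(a_j/\bar a-1)^2$. Summation by parts gives
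$$n\,\mathrm{GCV}(\lambda)-|\epsilon|^2=\sum_jw_j\theta_j^2+\sigma^2G+2\sum_jw_j\theta_j\xi_j+(w_n-1)M_n-\sum_{j<n}(w_{j+1}-w_j)M_j.\tag{C.9}$$
Fix a small constant $c_0>0$.

*Case $k\le c_0n$.* Here $\bar a\ge1/2$, and
$$ck-1\le\sum_js_j^2-\frac1n\Big(\sum_js_j\Big)^2\le G\le4\sum_js_j^2\lesssim k .$$
Moreover, $0\le w_n-1\lesssim k/n$ and $0\le w_{j+1}-w_j\le8(s_j-s_{j+1})$. Hölder's inequality gives $\sum_{j<n}(s_j-s_{j+1})j^{2/3}\le(\sum_js_j)^{2/3}$. Apply Lemma 2(i) to the $M_j$, and Lemma 2(ii) to the curve $(a_j^2\theta_j)_j$. The last three terms of (C.9) are then bounded by $O_P(1)R(\lambda)^{2/3}$, uniformly in $\lambda$.

*Case $k>c_0n$.* Here $\lambda\lesssim n^{-4/3}$ and $N>c_0n$. If $\limsup N/n<1$, then $\bar a\ge c$. If $N=n$, then $\bar a\ge a_{\lceil n/2\rceil}/2\gtrsim\lambda n^{4/3}$. In both situations $a_j/\bar a\lesssim1$ for all $j$, and $a_j/\bar a\lesssim(j/n)^{4/3}$ for $j\le N$.

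A fixed fraction of these ratios is therefore below $1/2$, so $G\asymp n$. Also $\sum_jw_j\theta_j^2\lesssim n$ and $R(\lambda)\asymp n$. The $w_j$ are bounded and monotone in $j$. Lemma 2(i), with summation by parts for the cross term, bounds the last three terms of (C.9) by $O_P(n^{2/3})$, uniformly in $\lambda$.

Combine the two cases and use Young's inequality. There is a $\zeta=O_P(1)$ such that, for all $\lambda$,
$$cR(\lambda)-\zeta\le n\,\mathrm{GCV}(\lambda)-|\epsilon|^2\le CR(\lambda)+\zeta.\tag{C.10}$$

Choose a finite deterministic $\lambda_n$ attaining $r_n^2$ within a factor of two. By (C.5), $D_{\lambda_n}\succeq D_{\min(\lambda_n,1/n)}\to\Sigma_\eta$. So (C.7) gives $|(I-H_{\lambda_n})F|\le C|(I-S_{\lambda_n})F|$ with high probability, and then $R(\lambda_n)\lesssim nr_n^2$. Since $nr_n^2\ge1$, (C.10) gives $R(\hat\lambda)=O_P(nr_n^2)$ and $\mathrm{GCV}(\hat\lambda)\to\sigma^2$.

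It remains to check existence. If $N=n$, (C.10) excludes the region $k>c_0n$, and the remaining set of $\lambda$ is compact in $(0,\infty]$. If $\limsup N/n<1$, GCV extends continuously to $0$. Its value there is positive with high probability by (C.10), and its derivative there is then negative, as in Section B. ∎

**Lemma 4.** *In the setting of Lemma 3, suppose that $\hat\lambda\xrightarrow{P}0$, and write $S=S_{\hat\lambda}$. Then*
$$\eta^\top(I-S)^ly=\eta^\top\epsilon+o_P(\sqrt n)\qquad(l=1,2),\tag{C.11}$$
$$\hat\beta=D_{\hat\lambda}^{-1}\{\eta^\top\epsilon/n+\langle g,(I-S)F\rangle_n\}+o_P(n^{-1/2}).\tag{C.12}$$

*Proof.* By (C.7), $(I-S)F=(I-H_{\hat\lambda})F+(I-S)W\alpha$, where $\alpha=D_{\hat\lambda}^{-1}W^\top(I-S)F/n$. We have $g^\top(I-S)F/n=o_P(1)$ by (C.4), and $\eta^\top(I-S)F=O_P(\sqrt n)$ by Lemma 2(ii). Hence $\alpha=o_P(1)$, and Lemma 3 gives $|(I-S)F|=o_P(\sqrt n)$.

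The curves $(I-S_\lambda)^lF$ and $\{I-(I-S_\lambda)^l\}\epsilon$ are ordered and independent of $\eta$. At $\hat\lambda$ both have norm $o_P(\sqrt n)$; for the second, the squared norm is at most $4\epsilon^\top S\epsilon$. Lemma 2(ii), applied to $\eta$ conditionally on $\epsilon$, gives (C.11).

Likewise, (C.4) and Lemma 2(ii) give $g^\top(I-S)\epsilon=o_P(\sqrt n)$. Substituting into $\hat\beta=D_{\hat\lambda}^{-1}W^\top(I-S)y/n$ proves (C.12). ∎

### D | Proofs of Corollary 2 and Theorem 2

When $N=o(n)$, (C.6) gives $\|Qv\|_n\asymp\|v\|$ on $V_h$ with high probability. Lemma 1 then yields
$$t_n\asymp N^{7/3},\qquad\mu^*\asymp N^{4/3}.\tag{D.1}$$
If moreover $F\in V_h$ and $L_hF=\Pi_hm$, then
$$\omega_n=\sup_{v\in V_h}\frac{(L_hF,L_hv)}{\|Qv\|_n}\asymp\sup_{v\in V_h}\frac{(m,L_hv)}{\|v\|}.\tag{D.2}$$
For any $N$, if $m\in U\cap H^2$ and $v\in V_h$, then
$$(m,L_hv)=(m-I_hm,L_hv)+B(v,I_hm-m)+B(v,m)=B(v,m)+O(\|v\|).\tag{D.3}$$

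*Proof of Corollary 2.* By (C.6) and the inverse inequality, the leverages are at most $C(N+\max_i|\mathbf w_i|^2)/n=o_P(1)$. By (D.1), condition (3) holds. Apply Theorem 1 conditionally on $W$, along subsequences on which these statements hold almost surely. It shows that (AN) is equivalent to $N^{7/3}/(\sqrt n\,\omega_n)\to0$ in probability.

(a) Apply (C.6) to the span of $F$ and $Z$. This gives $\sum_{\mu_j>0}\theta_j^2\ge cn$. The indices with $\mu_j=\infty$ contribute at most $nd_n^2=o(n)$. By (C.8), $\omega_n\ge c$, and the claim follows.

(b) It suffices to show that $\omega_n$ has order $1$, $h^{-1/2}$ and $h^{-3/2}$ in the three cases. Put $w=\Pi_hm$. Since $L_h$ is symmetric, (D.2) gives $\omega_n\asymp\|L_hw\|$.

If $m$ satisfies the boundary condition, then $B(v,m)=(v,-\Delta m)$, and (D.3) gives $\omega_n\lesssim1$. Since $w\to m\notin Z$ in $L^2$, Assumption 1 gives $\omega_n\gtrsim1$.

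If $m$ violates the Neumann condition, (D.3) gives $(m,L_hv)=\int_{\partial\Omega}v\,\partial_\nu m+O(\|v\|)$. The inverse trace inequality yields $\omega_n\lesssim h^{-1/2}$. For the reverse bound, choose a closed disc inside a face on which $\partial_\nu m$ has a strict sign. Let $v$ be the sum of the basis functions of the nodes in this disc. Then $\|v\|\lesssim h^{1/2}$, while the boundary integral is bounded away from zero.

Suppose that $m$ violates the Dirichlet condition. For $h\le t\le1$, put $\phi_t=J_h[m\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/t\}]$. Then
$$\|m-\phi_t\|\lesssim t^{1/2},\qquad\|\phi_t\|_{H^1}\lesssim t^{-1/2}.$$
Taking $t=h$ gives $\|m-w\|\lesssim h^{1/2}$. The inverse inequalities then give $\|w\|_{H^1}\lesssim h^{-1/2}$ and $\|L_hw\|\lesssim h^{-3/2}$.

On the boundary strip of small width $t$, the $L^2$ norm of $m$ is at least $ct^{1/2}$. By Hardy's inequality, that of $w$ is at most $Ct\|\nabla w\|$. Taking $t$ to be a large multiple of $h$ shows that $\|\nabla w\|\gtrsim h^{-1/2}$. For a possibly larger multiple $t$ of $h$, we have $\|\nabla\phi_t\|\le\|\nabla w\|/2$, and so
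$$(L_hw,w-\phi_t)\ge\tfrac12\|\nabla w\|^2\gtrsim h^{-1}.$$
As $\|w-\phi_t\|\lesssim h^{1/2}$, we conclude that $\|L_hw\|\gtrsim h^{-3/2}$. ∎

*Proof of Theorem 2.* Put $F_h=f_h^\circ-f_0$, so that $L_hF_h=\Pi_hm\to m\ne0$. In case (i), $F=F_h$. In case (ii), Céa's lemma and (C.1) give $\|F-F_h\|_n\lesssim h\asymp n^{-1/3}$.

*Step 1: bias bounds.* For $v\in V_h$, write $(m,L_hv)=(m-J_hm,L_hv)+B(v,J_hm)$. This is bounded by a constant times the $H^1$ distance from $v$ to $Z$, and hence by $CB(v,v)^{1/2}$. Therefore
$$|(m,L_hv)|\lesssim\{\|L_hv\|\operatorname{dist}_{L^2}(v,Z)\}^{1/2}.\tag{D.4}$$
In case (i), (D.3) also gives $|(m,L_hv)|\lesssim\|v\|$.

Let $x=(I-S_\lambda)F_h\in V_h$. The normal equations give $\|x\|_n^2+\lambda\|L_hx\|^2=\lambda(m,L_hx)$. Consequently,
$$\|x\|_n^2+\lambda\|L_hx\|^2\lesssim\begin{cases}\lambda^2&\text{in case (i)},\\ \lambda^{3/2}&\text{in case (ii)}.\end{cases}\tag{D.5}$$
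Take $\lambda=n^{-4/11}$ in case (i) and $\lambda=n^{-4/9}$ in case (ii). Then $r_n^2\lesssim n^{-8/11}$ and $r_n^2\lesssim n^{-2/3}$, respectively. Lemma 3 gives
$$k(\hat\lambda)=O_P(n^{3/11})\ \text{ in case (i)},\qquad k(\hat\lambda)=O_P(n^{1/3})\ \text{ in case (ii)}.\tag{D.6}$$
It also gives $\hat\sigma^2\to\sigma^2$ in probability. In case (ii), $N\asymp n$, so (D.6) implies $1/\hat\lambda=O_P(n^{4/9})$.

*Step 2: an upper bound for $\hat\lambda$.* Taking $v=F_h$ in (D.4) shows that $\operatorname{dist}_{L^2}(F_h,Z)\ge c$. By (C.6), the coordinates $v_j$ of $F_h$ satisfy $\sum_{\mu_j>0}v_j^2\ge cn$ with high probability. By (A.1), at least $cn/2$ of this sum comes from $\mathcal J=\{j:0<\mu_j\le M\}$, for a large constant $M$.

By (C.8), $\mathcal J$ has bounded cardinality and $\mu_j\ge c$ on $\mathcal J$. Since $\|F-F_h\|_n\to0$, both $\sum_{\mathcal J}\theta_j^2$ and $\sum_{\mathcal J}y_j^2$ are $\gtrsim n$ with high probability.

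The first of these bounds gives $\|(I-H_\lambda)F\|_n\gtrsim\min(\lambda,1)$. Hence $\hat\lambda\to0$ in probability, by Lemma 3. The second bound and (A.2) then give, with high probability,
$$n\hat\lambda^2\lesssim\sum_ja_js_j\lesssim\hat\lambda^{-3/4}.\tag{D.7}$$
Thus $\hat\lambda=O_P(n^{-4/11})$.

*Step 3: the exact order in case (i).* By passing to subsequences, it suffices to treat two regimes. If $N/n^{3/11}\to\infty$, then (D.6) gives $1/\hat\lambda=O_P(n^{4/11})$, which matches Step 2.

Suppose that $N=O(n^{3/11})$, so that $\ell_n\asymp t_n/n$ by (D.1). Since $\sum_ja_js_j\le\hat\lambda t_n$, (D.7) gives $\hat\lambda=O_P(t_n/n)$. Hence $\hat\lambda\mu^*=O_P(N^{11/3}/n)=O_P(1)$. By (D.2) and (D.3), $\omega_n\lesssim1$, so (B.5) gives $Y^2=O_P(n)$. Equality in (A.2) now yields
$$\hat\lambda^2Y^2\ge\hat\sigma^2\,\frac{\hat\lambda t_n}{(1+\hat\lambda\mu^*)^2}.$$
Therefore $\ell_n/\hat\lambda=O_P(1)$.

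*Step 4: the expansion.* Write $S=S_{\hat\lambda}$. The normal equations give
$$\langle g,(I-S)F\rangle_n=\langle g-I_hg,(I-S)F\rangle_n+\hat\lambda\,(L_hI_hg,L_hSF).$$
By (C.1) and (D.5), the first term is $O(h^2\hat\lambda)$ in case (i). In case (ii) it is $O(h^2)=o(n^{-1/2})$.

For the second term, write $L_hSF=\Pi_hm-L_hx+L_hS(F-F_h)$, with $x$ as in Step 1. By (D.5), $\|L_hx\|\to0$. The last summand vanishes in case (i). In case (ii), (C.2) bounds its squared norm by $Ch^2/\hat\lambda=o_P(1)$. So $L_hSF\to m$ in $L^2$, in probability.

Finally, $\|L_hI_hg\|$ is bounded, and
$$(L_hI_hg,m)=(L_hI_hg,m-J_hm)+B(I_hg-g,J_hm)+(Lg,J_hm)\longrightarrow\gamma .$$
Combining these facts with (C.5) and (C.12) proves (4).

In case (ii), $\sqrt n\,\hat\lambda\to\infty$, so (4) gives the stated divergence. In case (i), $\sqrt n\,\hat\lambda\to0$ implies the Gaussian limit. Conversely, suppose that this limit holds. Multiply (4) by $\sqrt n\,\gamma^\top$. Since $\gamma^\top\Sigma_\eta^{-1}\gamma>0$, fact (F) gives $\sqrt n\,\hat\lambda\to0$ in probability. By Step 3, this is equivalent to $\sqrt n\,\ell_n\to0$, that is, to $N=o(n^{3/14})$. ∎

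### E | Proof of Theorem 3

*Part (a).* The corrected fit has coordinates $(1-a_j^2)y_j$ for $j\le p$. The existence argument of Section B and inequality (B.3) also hold for the capped minimizer. Since $N$ and $\mu^*$ are bounded,
$$\sum_{j\le p}a_j^4y_j^2\le(\mu^*/\log n)^2\cdot3\sigma_0^2N\xrightarrow{P}0 .$$
Lindeberg's theorem gives (AN), as in Section B.

*Part (b).* Write $H=H_{\hat\lambda}$, $S=S_{\hat\lambda}$ and $k=k(\hat\lambda)$. The cap and $N\to\infty$ give $k\to\infty$, and Lemma 3 gives $k=o_P(n)$. The claims on $\mathrm{GCV}(\hat\lambda)$ and $D_{\hat\lambda}$ follow from Lemma 3 and (C.5).

*Step 1: the residuals are nearly orthogonal to $V$.* We have $\tilde\rho-\epsilon=(I-H)^2F-(2H-H^2)\epsilon$. Also $|(2H-H^2)\epsilon|^2\le4\epsilon^\top H\epsilon\le O_P(1)\,k$, by Lemma 2(i). Lemma 3 therefore gives
$$\|\tilde\rho-\epsilon\|_n=O_P(r_n).\tag{E.1}$$
For $\|\varphi\|_V\le1$, decompose
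$$\sqrt n\langle\varphi,\tilde\rho\rangle_n=\sqrt n\langle I_h\varphi,\tilde\rho\rangle_n+\sqrt n\langle\varphi-I_h\varphi,\epsilon\rangle_n+\sqrt n\langle\varphi-I_h\varphi,\tilde\rho-\epsilon\rangle_n .$$

By Proposition 1 and (C.1), the first term is $O_P(\hat\lambda^{1/8})$, uniformly in $\varphi$.

Each functional $\varphi\mapsto(\varphi-I_h\varphi)(\mathbf p_i)$ has norm $O(h^{1/2})$ on the Hilbert space $U\cap H^2$. Since the errors are uncorrelated, the supremum of the second term has second moment $O(h)$.

The third term is uniformly $O_P(\sqrt n\,h^2r_n)$. Letting $\lambda\to0$ in the definition of $r_n$ gives $r_n^2\le d_n^2+N/n$. Hence $\sqrt n\,h^2r_n\lesssim\sqrt n\,h^2d_n+h^{1/2}\to0$. Altogether,
$$\sup_{\|\varphi\|_V\le1}\sqrt n\,|\langle\varphi,\tilde\rho\rangle_n|\xrightarrow{P}0.\tag{E.2}$$

*Step 2: the coefficients.* The second fit satisfies $W^\top\tilde\rho=0$. By (E.2), $\eta^\top\tilde\rho=-g^\top\tilde\rho=o_P(\sqrt n)$.

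The first residual vector is $\rho=(I-S)(y-W\hat\beta)$, and $\tilde\rho=(I-S)\{\rho-W(\tilde\beta-\hat\beta)\}$. Therefore
$$\tilde\rho=(I-S)^2y+S(I-S)W\hat\beta-(I-S)W\tilde\beta.\tag{E.3}$$
By (C.4) and (C.12), $|\hat\beta|\le O_P(1)(n^{-1/2}+k^{-2/3})$. By (C.4) and Cauchy–Schwarz, $|\eta^\top S(I-S)W|\le O_P(1)(k+n^{1/2}k^{-1/6})$. The product of these two bounds is $o_P(\sqrt n)$, because $k\to\infty$ and $k=o_P(n)$.

Multiply (E.3) by $\eta^\top/\sqrt n$, and use (C.5) and (C.11). This gives
$$\{\Sigma_\eta+o_P(1)\}\sqrt n\,\tilde\beta=\eta^\top\epsilon/\sqrt n+o_P(1).$$
Recalling that we have taken $\beta=0$, we obtain (5).

*Step 3: the signal.* At the locations, $\tilde f-f=\epsilon-\tilde\rho-W(\tilde\beta-\beta)$. Since $r_n\ge n^{-1/2}$, (E.1) and (5) give $\|\tilde f-f\|_n=O_P(r_n)$.

Point evaluations are uniformly bounded on $H^2(\Omega)$. The Hilbert space argument of Step 1 thus gives $\sup_{\|\varphi\|_V\le1}|\langle\eta,\varphi\rangle_n|=O_P(n^{-1/2})$. Taking the inner product of the identity above with $\varphi$, and using (E.2) and (5), proves (6).

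*Part (c).* If $f\in V_h$, then $d_n=0$ and $r_n^2\le N/n\to0$.

If $f\in V$, then (C.1) gives $d_n\lesssim h^2$, and (C.2) with $\lambda=n^{-4/7}$ gives $r_n^2\lesssim h^4+n^{-4/7}$. The condition $N/n^{3/8}\to\infty$ is equivalent to $\sqrt n\,h^4\to0$.

Finally, let $f$ be continuous, and fix $\phi\in C_c^\infty(\Omega)$. The bound on the number of locations per tetrahedron gives $\limsup_n\|f-I_h\phi\|_n\lesssim\|f-\phi\|$. Apply (C.3) to $I_h\phi$ with a fixed $t$, and call the resulting function $v$. Then $\|L_h(v-f_0)\|$ is bounded. Using $v-f_0$ in (C.2), with $\lambda=n^{-4/7}$, we obtain
$$\limsup_nr_n\lesssim\|f-\phi\|+t^{-1/2}\|\phi\|_{H^1}.$$
Let $t\to\infty$, and then let $\phi\to f$ in $L^2$. This shows that $r_n\to0$. Since $d_n\le r_n$, and $\sqrt n\,h^2$ is bounded when $N\gtrsim n^{3/4}$, we also have $\sqrt n\,h^2d_n\to0$. ∎
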